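\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\erf}{erf}

\title{The Worst-Case Coverage of\\ Softmax-Localized Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several conformal methods for time series weight past residuals by a softmax of similarities between encoded contexts and report weighted quantiles. Their guarantees require the weights to concentrate as the sample grows, whereas implementations keep the temperature fixed. We determine how much marginal coverage can be lost at a fixed temperature. For cosine similarity with inverse temperature $\beta$ and nominal miscoverage $\alpha$, the worst limiting miscoverage over all stationary ergodic sequences is
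\[
(1+o(1))\,\frac{\lambda}{1+\lambda},\qquad \lambda=\alpha\,\frac{\sqrt{\pi\beta}}{2}\,e^{\beta/4},
\]
as $\beta\to\infty$, uniformly in $\alpha$. Coverage therefore collapses along a logistic curve near $\beta=4\log(1/\alpha)$. Independent data already attain this worst case. At $\beta=10$ with $64$-dimensional representations, a configuration used in practice, the limiting coverage of a nominal $90\%$ interval can be below $40\%$. For squared Euclidean similarity in dimension $D$, the worst-case inflation of $\alpha$ is $(2/\sqrt3)^D$ up to a factor of order $D$, at every temperature. The upper bounds also hold in finite samples for uncorrected localized conformal prediction with exchangeable data.
\end{abstract}

\section{Introduction}

A sequence encoder gives a convenient notion of similarity between forecasting situations. Prediction intervals can be adapted to the current situation by weighting each past residual according to this similarity. \citet{lee2026deep} call this method DSCP-Local and report that it performs best overall among the methods they compare. They prove asymptotic conditional coverage for a compactly supported kernel with vanishing bandwidth. Their experiments use softmax weights instead, and they note that the theorem does not apply to this variant. Their hyperparameter search selects cosine similarity with inverse temperature $10$ for every dataset, base predictor and encoder.

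At a fixed temperature the weighted quantiles need not approach the conditional quantiles, however large the calibration set is. It is still natural to hope for marginal coverage. The weights are symmetric and positive definite, and they interpolate between two calibrated extremes: split conformal prediction at $\beta=0$ and, under regularity conditions, the conditional quantiles as $\beta\to\infty$. We ask what can be guaranteed in between when nothing is known about the encoder or the residuals.

Our contributions are as follows.
\begin{itemize}
\item We find the worst-case miscoverage for cosine and dot-product weights, including its leading constant, uniformly in the nominal level. We also give explicit bounds at every temperature.
\item We construct an i.i.d.\ sequence that attains the worst case asymptotically and causes severe undercoverage at practical temperatures and dimensions.
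\item We identify the exponential order of the worst case for squared Euclidean weights, and we transfer all upper bounds to finite exchangeable samples.
\end{itemize}

\subsection{Related Works}

\paragraph{Localized conformal prediction.}
The closest earlier result is due to \citet{guan2023}. Proposition~2.5 in the arXiv version of that paper shows that a locally weighted quantile, used without a level correction, can have arbitrarily low coverage. The example has one central point surrounded by many leaves, and we borrow this hub structure. Guan restores validity by recalibrating the level. \citet{hore2025} restore it by randomizing the center of the kernel, and call the uncorrected rule baseLCP. Recent analyses of the corrected methods bound their conditional coverage error under smoothness assumptions \citep{min2026,conrad2026}. We keep the rule uncorrected and assume no smoothness. To our knowledge, the only distribution-free bound available for it with cosine weights was the elementary $e^{2\beta}\alpha$, which follows by comparison with uniform weights. We show that the correct exponent is $\beta/4$.

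\paragraph{Similarity weights for time series.}
\citet{auer2023} learn attention weights for past residuals. ResCP \citep{neglia2026} applies a softmax to similarities between reservoir states, and its guarantee assumes a temperature that decreases with the sample size. Our results apply whenever queries and keys are the same representations. They do not cover separate query and key maps or weights that decay in time.

\paragraph{Hubs and averaging operators.}
Points that are neighbors of disproportionately many others are a familiar feature of high-dimensional data \citep{radovanovic2010}. For averages over balls, \citet{aldaz2019} identified the worst $L^1$ operator norm over all measures with a Besicovitch constant, which is a kissing number. Miscoverage involves in addition the ordering of the residuals, and this ordering is the source of our factor $\sqrt\beta$. Two of our tools are classical. One is pair counting, as in the proof for the jackknife+ \citep{barber2021}. The other is double counting of four-cycles, as in \citet{kst1954}.

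\subsection{Problem Setup}

A fixed point predictor produces $\widehat Y_{t+\ell}$, with signed residual $S_t=Y_{t+\ell}-\widehat Y_{t+\ell}$. A fixed encoder maps the context at time $t$ to $H_t\in\R^D$. We assume that $(H_t,S_t)_{t\ge1}$ is strictly stationary and ergodic, which includes the mixing processes of \citet{lee2026deep}. The first $T$ pairs are used for calibration, and $t_T\ge T+\ell$ is a deterministic forecast origin.

Fix levels $0<\alpha_l<\alpha_h<1$, and write $\alpha_-=\alpha_l$, $\alpha_+=1-\alpha_h$ and $\alpha=\alpha_-+\alpha_+$. Given estimated residual quantiles $\widehat q_{T,\tau}$, the interval is
\begin{equation}\label{eq:interval}
\widehat C_T=\bigl[\widehat Y_{t_T+\ell}+\widehat q_{T,\alpha_l}(H_{t_T}),\ \widehat Y_{t_T+\ell}+\widehat q_{T,\alpha_h}(H_{t_T})\bigr].
\end{equation}
We study the limiting miscoverage $\limsup_{T\to\infty}\P(Y_{t_T+\ell}\notin\widehat C_T)$.

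\section{Methods}

For a positive kernel $k$, the localized quantiles are
\[
\widehat F_T(u\mid h)=\frac{\sum_{i=1}^T k(h,H_i)\ind\{S_i\le u\}}{\sum_{i=1}^T k(h,H_i)},\qquad
\widehat q_{T,\tau}(h)=\inf\{u:\widehat F_T(u\mid h)\ge\tau\}.
\]
The three similarity functions of \citet{lee2026deep} correspond to two kernels.

\paragraph{Cosine and dot-product weights.}
Take $k(h,h')=\exp(\beta\ip{h}{h'})$ with $|H_t|\le1$. Cosine similarity is the case $|H_t|=1$. For dot products of representations with norm at most $r$, replace $\beta$ by $\beta r^2$. Let $M(\beta)$ be the supremum of the limiting miscoverage over all dimensions, sequences and forecast origins.

\paragraph{Squared Euclidean weights.}
Take $k(h,h')=\exp(-\beta|h-h'|^2/2)$ with $H_t\in\R^D$ unrestricted. Let $M^{\rm Euc}(D)$ be the corresponding supremum in dimension $D$. By rescaling, it does not depend on $\beta$. On the unit sphere these weights coincide with the cosine weights.

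\section{Theoretical Analysis}

This section states the results and outlines the arguments. Complete proofs are in Appendix~\ref{app}. Throughout,
\[
\lambda=\alpha\,\frac{\sqrt{\pi\beta}}{2}\,e^{\beta/4}.
\]

\subsection{Worst-Case Miscoverage for Cosine and Dot-Product Weights}

\begin{theorem}[Worst-case miscoverage]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\beta>0$, with $\lambda_\infty=\lambda\erf(\sqrt\beta/2)$,
\[
\frac{\lambda_\infty}{1+\lambda_\infty}\le M(\beta)\le(3\beta+2)\,e^{\beta/4}\,\alpha .
\]
\item[(b)] As $\beta\to\infty$, uniformly over the levels $\alpha_l<\alpha_h$,
\[
M(\beta)=\Bigl(1+O\bigl(\beta^{-1/4}\sqrt{\log\beta}\bigr)\Bigr)\frac{\lambda}{1+\lambda}.
\]
\end{enumerate}
The same statements hold if the supremum is restricted to i.i.d.\ sequences with $|H_t|=1$.
\end{theorem}

\textit{Proof sketch.}
A miscovered point gives little weight to residuals more extreme than its own. Counting pairs turns this into an upper bound on the kernel energy of every set of miscovered points. Since each query distributes total weight one, the miscoverage equals the average weight that a calibration point $y$ receives from miscovered queries.

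Positive definiteness bounds this received weight. Sort the queries by the ratio of their softmax denominator to $k(\cdot,y)^{1/2}$. Each unit of logarithmic range of this ratio contributes $\alpha e^{\beta/4}$ at most, up to a boundary term. The whole range has length at most $3\beta$, which gives the upper bound in (a).

For (b) we show that the effective range is only $\sqrt{\pi\beta}/2$. The difficulty is that a query may spread its weight over many distant calibration points. A four-cycle count shows that such queries contribute a negligible amount. For the others, the denominator behaves as though $y$ were the only hub, and the contributions sum to a Gaussian integral. Finally, the hubs themselves are almost always covered. Thus the miscoverage $a$ satisfies $a\le(1+o(1))\lambda(1-a+o(1))$ (see Appendix~\ref{app:sharp}).

\medskip
Substituting into part (b) locates the transition.

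\begin{corollary}[Critical temperature]
Fix $c\in\R$. If $\alpha\to0$ and $\beta=4\log(1/\alpha)-2\log\log(1/\alpha)+c$, then
\[
M(\beta)\longrightarrow\frac{1}{1+\pi^{-1/2}e^{-c/4}}.
\]
\end{corollary}

\subsection{An Extremal Distribution}

\begin{theorem}[Undercoverage in finite dimension]\label{thm:example}
Let $\beta>0$ and $D\ge2$, and put $\lambda_D=\lambda_\infty\exp\{-\beta^2/(2(D-1))\}$. There is an i.i.d.\ sequence with unit-norm representations in $\R^D$ for which cosine weights give
\[
\limsup_{T\to\infty}\P(Y_{t_T+\ell}\in\widehat C_T)\le\frac1{1+\lambda_D}.
\]
\end{theorem}

\textit{Proof sketch.}
Place a hub with zero residual at a pole, and spread points with large residuals around the latitude $60^\circ$ from it. Such a point has cosine $1/2$ with the hub, but only about $1/4$ with the other points at its latitude. It therefore overweights the hub by a factor $e^{\beta/4}$. Now use a continuum of latitudes, with residuals that grow with the distance from the hub. The most similar neighbors of a point then have less extreme residuals than its own, which gains the factor $\sqrt{\pi\beta}/2$ (see Appendix~\ref{app:example}).

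\medskip
The context in this example can be the representation itself. The loss of coverage therefore occurs even when the encoder discards no information.

\subsection{Squared Euclidean Weights}

\begin{theorem}[Dependence on the dimension]\label{thm:euc}
For $D\ge2$ and $\gamma_D=(2/\sqrt3)^{D-1}$,
\[
\frac{\alpha\gamma_D}{1+\alpha\gamma_D}\le M^{\rm Euc}(D)\le38\,D\,(2/\sqrt3)^D\,\alpha.
\]
\end{theorem}

\textit{Proof sketch.}
The argument for Theorem~\ref{thm:main}(a) applies, with $e^{\beta/4}$ replaced by the squared Hilbert norm of $k(\cdot,y)^{1/2}$, which is $(4/3)^{D/2}$. After truncation, the logarithmic range is $O(D)$. The lower bound uses a hub surrounded by a sphere (see Appendix~\ref{app:euc}).

\medskip
The upper bound also applies to cosine weights in dimension $D$. For these weights, a large inflation of $\alpha$ thus requires both $\beta$ and $D$ to be large.

\subsection{Finite Samples}

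In baseLCP the test point $h$ also receives the weight $k(h,h)$. This weight is placed at $+\infty$ when computing the upper quantile and at $-\infty$ when computing the lower one.

\begin{corollary}[Finite-sample guarantee]\label{cor:finite}
Suppose that the $T$ calibration pairs and the test pair are exchangeable. For every $T$, the miscoverage of baseLCP satisfies the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:euc}.
\end{corollary}

\textit{Proof sketch.}
Our population bounds hold for every distribution, so they apply to the empirical distribution of the $T+1$ pairs (see Appendix~\ref{app:finite}).

\section{Numerical Illustration}

Table~\ref{tab} evaluates Theorem~\ref{thm:example} at $\beta=10$. The representations selected by \citet{lee2026deep} have dimension $32$ or $64$. On their datasets, the coverage gaps of DSCP-Local at level $0.9$ lie between $-0.015$ and $+0.027$. The table shows that such agreement depends on the data and is not ensured by the weighting rule.

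\begin{table}[h]
\centering
\caption{Upper bounds $1/(1+\lambda_D)$ on the limiting coverage for the distribution of Theorem~\ref{thm:example} at $\beta=10$. Entries are evaluations of the formula, rounded up.}
\label{tab}
\begin{tabular}{ccccc}
\toprule
Nominal coverage & $D=32$ & $D=64$ & $D=128$ & $D\to\infty$\\
\midrule
$0.80$ & $0.430$ & $0.250$ & $0.183$ & $0.131$\\
$0.90$ & $0.602$ & $0.400$ & $0.309$ & $0.232$\\
$0.95$ & $0.751$ & $0.571$ & $0.472$ & $0.376$\\
\bottomrule
\end{tabular}
\end{table}

A fixed adjustment of the level is an expensive remedy. At $\beta=10$ we have $\lambda_\infty>33.27\alpha$. To guarantee $90\%$ coverage in all dimensions, the nominal coverage would have to exceed $99.66\%$.

\section{Conclusion}

Softmax-localized quantiles do have a distribution-free guarantee at a fixed temperature. In the worst case their odds of miscoverage are about $\alpha\sqrt{\pi\beta}\,e^{\beta/4}/2$, and temperatures in current use are already past the point where this quantity is small. This supports the data-dependent corrections of \citet{guan2023} and \citet{hore2025} when a guarantee is required. Our lower bounds concern large calibration sets, and we have not optimized the error term in Theorem~\ref{thm:main}(b). The exact polynomial factor for Euclidean weights remains open, as does the worst case when $\beta$ and $D$ grow proportionally.

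\appendix

\section{Detailed Theoretical Analysis and Proofs}\label{app}

Put $R=\sqrt\beta$ and $X_t=RH_t$, and let $\Ball(y,r)$ denote a closed ball. The two kernels become
\[
K(x,y)=e^{\ip xy}\ \text{ on }\Ball(0,R),\qquad K(x,y)=e^{-|x-y|^2/2}\ \text{ on }\R^D.
\]
Both are positive, bounded, Lipschitz and positive semidefinite on these domains. Let $P$ be the law of $(X_t,S_t)$ and $\mu$ the law of $X_t$. Define
\[
d(x)=\int K(x,y)\,\mu(dy),\qquad
p_\pm(x,s)=\frac1{d(x)}\int K(x,x')\ind\{\pm(s'-s)\ge0\}\,P(dx',ds'),
\]
and $A=\{p_+\le\alpha_+\}\cup\{p_-\le\alpha_-\}$. All upper bounds below are bounds on
\[
a=P(A)
\]
that hold for every law $P$. All subsets considered are Borel.

\subsection{Reduction to an Energy Inequality}

\begin{lemma}[Population limit]\label{lem:limit}
For either kernel,
\[
P\bigl(\{p_+<\alpha_+\}\cup\{p_-<\alpha_-\}\bigr)\le\liminf_T\P(Y_{t_T+\ell}\notin\widehat C_T)\le\limsup_T\P(Y_{t_T+\ell}\notin\widehat C_T)\le a.
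\]
\end{lemma}

\begin{proof}
Define $\widehat p_\pm$ as $p_\pm$, with $P$ replaced by the empirical calibration law. Evaluate both at the test pair. By the definition of the quantiles, miscoverage implies $\widehat p_+\le\alpha_+$ or $\widehat p_-\le\alpha_-$. Conversely, each of $\widehat p_+<\alpha_+$ and $\widehat p_-<\alpha_-$ implies miscoverage.

For fixed $x$, the ergodic theorem and the Glivenko--Cantelli grid argument show that the numerator and denominator of $\widehat p_\pm(x,s)$ converge almost surely, uniformly in $s$. Since $K$ is Lipschitz, the convergence is also uniform over compact sets of $x$, on which $d$ is bounded below. The test pair has law $P$ for every $T$. Hence $\widehat p_\pm-p_\pm\to0$ in probability at the test pair. Enlarge or shrink $\alpha_\pm$ by $\eta>0$, let $T\to\infty$, and then let $\eta\downarrow0$.
\end{proof}

Let $\nu(B)=P(A\cap\{X\in B\})$. Then $\nu\le\mu$, and $\nu$ has total mass $a$. Define the energy
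\[
\Ec(B)=\int_B\int_B K(x,x')\,\nu(dx)\nu(dx').
\]
This is the squared norm of $\int_BK(\cdot,x)\nu(dx)$ in the reproducing kernel Hilbert space of $K$. For every $f$ in that space,
\begin{equation}\label{eq:rkhs}
\Bigl(\int_B f\,d\nu\Bigr)^2\le\|f\|^2\,\Ec(B).
\end{equation}
For the dot-product kernel, $f=e^{\ip{\cdot}{z}}$ has $\|f\|^2=e^{|z|^2}$ for every $z\in\R^D$.

\begin{lemma}[Energy of miscovered points]\label{lem:energy}
For every $B$,
\[
\Ec(B)\le2\alpha\int_B d(x)\,\nu(dx).
\]
\end{lemma}

\begin{proof}
Split $A$ into $A_+=\{p_+\le\alpha_+\}$ and $A_-=A\setminus A_+$, with corresponding measures $\nu_\pm$ and energies $\Ec_\pm$. Using $1\le\ind\{s'\ge s\}+\ind\{s\ge s'\}$ and the symmetry of $K$,
\[
\Ec_\pm(B)\le2\int_{A_\pm\cap\{X\in B\}}p_\pm(x,s)\,d(x)\,P(dx,ds)\le2\alpha_\pm\int_Bd(x)\,\nu_\pm(dx).
\]
The triangle inequality in the Hilbert space gives $\Ec^{1/2}\le\Ec_+^{1/2}+\Ec_-^{1/2}$. Cauchy--Schwarz and $\alpha=\alpha_++\alpha_-$ complete the proof.
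\end{proof}

Now define
\[
\omega(x,y)=\frac{K(x,y)}{d(x)},\qquad \psi_y(x)=K(x,y)^{1/2},\qquad w_y(x)=\frac{d(x)}{\psi_y(x)},
\]
so that $\omega(x,y)=\psi_y(x)/w_y(x)$. Since $\int\omega(x,y)\mu(dy)=1$, the measure
\[
J(dx,dy)=\omega(x,y)\,\nu(dx)\,\mu(dy)
\]
has total mass $a$.

\begin{lemma}[Weight received by one point]\label{lem:log}
Fix $y$. Suppose that on $B$ the function $\log w_y$ takes values in an interval of length $\Lambda$. Suppose also that $(\int_{B'}\psi_y\,d\nu)^2\le\Gamma\,\Ec(B')$ for every $B'\subseteq B$. Then
\[
\int_B\omega(x,y)\,\nu(dx)\le\alpha\Gamma(\Lambda+2).
\]
\end{lemma}

\begin{proof}
Let $\eta$ be the image under $w_y$ of the measure $(\alpha\Gamma)^{-1}\psi_y\,\nu|_B$. It is supported in an interval $[v_0,v_1]$ with $\log(v_1/v_0)=\Lambda$. We must show that $\int u^{-1}\eta(du)\le\Lambda+2$.

Put $n(v)=\eta([0,v])$ and $N(v)=\int(v-u)_+\,\eta(du)$. Apply the hypothesis and Lemma~\ref{lem:energy} to $B'=B\cap\{w_y\le v\}$. Since $d=w_y\psi_y$,
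\[
n(v)^2\le2\int_{[0,v]}u\,\eta(du)=2\{v\,n(v)-N(v)\}.
\]
Hence $2N(v)\le2v\,n(v)-n(v)^2\le v^2$. By Tonelli's theorem,
\[
\int\frac{\eta(du)}u=\int_{v_0}^\infty\frac{2N(v)}{v^3}\,dv.
\]
The range $[v_0,v_1]$ contributes at most $\Lambda$. For $v\ge v_1$ we have $N(v)=N(v_1)+n(v_1)(v-v_1)$. With $\theta=n(v_1)/v_1$, this range contributes $N(v_1)/v_1^2+\theta\le2\theta-\theta^2/2\le2$.
\end{proof}

\subsection{The Upper Bounds in Theorem~\ref{thm:main}}\label{app:sharp}

In this subsection $K(x,y)=e^{\ip xy}$, and we write
\[
\kappa=\alpha e^{\beta/4},\qquad\text{so that}\qquad\lambda=\kappa\sqrt\pi R/2.
\]
The function $\log d$ is convex and $R$-Lipschitz, and $|\log d|\le\beta$ on $\Ball(0,R)$. Therefore Lemma~\ref{lem:log} always applies with $\Lambda=3\beta$.

Since $\psi_y=e^{\ip{\cdot}{y/2}}$, inequality \eqref{eq:rkhs} allows $\Gamma=e^{|y|^2/4}$. Thus
\begin{equation}\label{eq:crude}
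\int\omega(x,y)\,\nu(dx)\le\alpha e^{|y|^2/4}(3\beta+2),\qquad a\le\kappa(3\beta+2).
\end{equation}
With Lemma~\ref{lem:limit}, this proves the upper bound in part (a).

The constant $\Gamma$ improves away from the point $y/2$. For a unit vector $u$ and $t\ge0$,
\begin{equation}\label{eq:half}
B\subseteq\{x:\ip{x-y/2}{u}\ge t\}\quad\text{allows}\quad\Gamma=e^{\beta/4-t^2}.
\end{equation}
Indeed, with $z=y/2+tu$ we have $\psi_y(x)\le e^{\ip xz}e^{-t^2-t\ip yu/2}$ on $B$. Now apply \eqref{eq:rkhs} and $|z|^2=|y|^2/4+t\ip yu+t^2$.

For the rest of the subsection, $\beta$ exceeds a sufficiently large absolute constant. The symbols $C$ and $\lesssim$ involve only absolute constants. Put
\[
L=12\log\beta,\qquad \rho=4\sqrt L,\qquad\varepsilon=\sqrt{L/R},
\]
and define
\[
V_0=\{y\in\Ball(0,R):|y|^2\ge\beta-L\},\qquad m(y)=\mu\bigl(V_0\cap\Ball(y,\rho)\bigr).
\]
When $m(y)>0$, let $\bar y$ be the barycenter of $\mu$ on $V_0\cap\Ball(y,\rho)$. Let $g(y)=(\nabla\log d)(y/2)$, so that $|g(y)|\le R$. Call a pair $(x,y)$ \emph{regular} if
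\begin{enumerate}
\item[(R1)] $y\in V_0$;
\item[(R2)] $\omega(x,y)\,m(y)>e^{-L}$;
\item[(R3)] $\ip{x-y/2}{v}\le\sqrt L\,|v|$ for both $v=y-\bar y$ and $v=y-g(y)$.
\end{enumerate}

\begin{lemma}[Irregular pairs are negligible]\label{lem:irregular}
The irregular pairs have $J$-measure at most $C\kappa$.
\end{lemma}

\begin{proof}
By \eqref{eq:crude}, the pairs violating (R1) have measure at most $\kappa e^{-L/4}(3\beta+2)$. By \eqref{eq:half} and Lemma~\ref{lem:log}, those satisfying (R1) and (R2) but not (R3) have measure at most $2\kappa e^{-L}(3\beta+2)$. Both quantities are $O(\kappa)$.

It remains to treat pairs that satisfy (R1) and violate (R2). For integers $j$ and $k$, let $B_k=\{x:k\le\log d(x)<k+1\}$. Let $\Gc$ be the set of these pairs with $x\in B_k$ and $j\le\ip xy<j+1$. At most $(2\beta+2)^2$ choices of $(j,k)$ give a nonempty set. It therefore suffices to prove $J(\Gc)\lesssim\kappa\beta^{-5/2}$.

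Regard $\Gc$ as a bipartite graph with sections $\Gc_y=\{x:(x,y)\in\Gc\}$ and $\Gc^x=\{y:(x,y)\in\Gc\}$. Put $\sigma=e^{k-j}$ and $b=(\nu\otimes\mu)(\Gc)$. On $\Gc$ we have $1/(e\sigma)\le\omega\le e/\sigma$. Using $\int\omega(x,y)\mu(dy)=1$, the failure of (R2), and \eqref{eq:crude}, we obtain
\begin{equation}\label{eq:degrees}
\mu(\Gc^x)\le e\sigma,\qquad m(y)\le e\sigma e^{-L}\ \text{ if }\Gc_y\ne\emptyset,\qquad b\le e\sigma a\lesssim\sigma\kappa\beta.
\end{equation}

\emph{Common neighbors.} Let $B=\Gc_y\cap\Gc_{y'}$ and $z=(y+y')/4$. On $B$ we have $\ip xz\ge j/2$, so \eqref{eq:rkhs} and Lemma~\ref{lem:energy} give
\[
e^j\nu(B)^2\le e^{|z|^2}\cdot2\alpha e^{k+1}\nu(B).
\]
Since $|z|^2\le\beta/4-|y-y'|^2/16$,
\begin{equation}\label{eq:codegree}
\nu(\Gc_y\cap\Gc_{y'})\le2e\,\kappa\sigma\,e^{-|y-y'|^2/16}.
\end{equation}

\emph{Upper bound on four-cycles.} By Tonelli's theorem,
\[
Q:=\iint\nu(\Gc_y\cap\Gc_{y'})^2\,\mu(dy)\mu(dy')=\iint\mu(\Gc^x\cap\Gc^{x'})^2\,\nu(dx)\nu(dx').
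\]
The first integrand vanishes unless $\Gc_y\neq\emptyset$ and $y'\in V_0$. By \eqref{eq:degrees} and \eqref{eq:codegree}, the region $|y-y'|\le\rho$ contributes at most $(2e\kappa\sigma)^2\,e\sigma e^{-L}$. On the complementary region, apply \eqref{eq:codegree} to one factor and use $\rho^2/16=L$. That region contributes at most
\[
2e\kappa\sigma e^{-L}\int\mu(\Gc^x)^2\,\nu(dx)\le2e\kappa\sigma e^{-L}\cdot e\sigma b.
\]
Hence
\begin{equation}\label{eq:Qupper}
Q\lesssim\kappa^2\sigma^3\beta e^{-L}.
\end{equation}

\emph{Lower bound on four-cycles.} Consider
\[
I=\iint e^{\ip x{x'}/2}\mu(\Gc^x\cap\Gc^{x'})\,\nu(dx)\nu(dx')
=\int\mu(dy)\int_{\Gc_y}\int_{\Gc_y}e^{\ip x{x'}/2}\,\nu(dx)\nu(dx').
\]
If $\nu(\Gc_y)>0$, the barycenter $z_y$ of $\nu$ on $\Gc_y$ satisfies $|z_y|^2\ge\ip{z_y}y-|y|^2/4\ge j-\beta/4$. Two applications of Jensen's inequality give
\[
I\ge\int\nu(\Gc_y)^2e^{|z_y|^2/2}\,\mu(dy)\ge b^2e^{j/2-\beta/8}.
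\]
On the other hand, Cauchy--Schwarz and Lemma~\ref{lem:energy} give $I^2\le Q\,\Ec(B_k)\le2\alpha e^{k+1}aQ$. Combining these bounds with \eqref{eq:crude} and \eqref{eq:Qupper},
\[
b^4\le2e\,\kappa\sigma aQ\lesssim\kappa^4\sigma^4\beta^2e^{-L}.
\]
Therefore $J(\Gc)\le eb/\sigma\lesssim\kappa\beta^{1/2}e^{-L/4}=\kappa\beta^{-5/2}$.
\end{proof}

\begin{lemma}[Regular pairs]\label{lem:regular}
For every $y$,
\[
\int_{\{x:\,(x,y)\text{ regular}\}}\omega(x,y)\,\nu(dx)\le(1+C\varepsilon)\lambda.
\]
\end{lemma}

\begin{proof}
Let $(x,y)$ be regular. Jensen's inequality gives $d(x)\ge m(y)e^{\ip x{\bar y}}$. For $y'\in V_0\cap\Ball(y,\rho)$,
\[
2\ip y{y-y'}=|y|^2-|y'|^2+|y-y'|^2\le L+\rho^2.
\]
Together with (R2), (R3) and $|y-\bar y|\le\rho$, this yields
\[
-L<\log\{\omega(x,y)m(y)\}\le\ip{x-y/2}{y-\bar y}+\tfrac12\ip y{y-\bar y}\le\rho\sqrt L+\tfrac14(L+\rho^2)\le9L.
\]
Now
\[
\log w_y(x)=\tfrac12\ip xy+\log m(y)-\log\{\omega(x,y)m(y)\},
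\]
and the last term ranges over an interval of length at most $10L$.

Fix $y\in V_0$, and cover the regular $x$ by the slabs
\[
i\varepsilon\le\pm\ip{x-y/2}{y/|y|}<(i+1)\varepsilon,\qquad i=0,1,2,\dots
\]
On the regular part of each slab, Lemma~\ref{lem:log} applies with $\Lambda=R\varepsilon/2+10L$. By \eqref{eq:half} we may take $\Gamma=e^{\beta/4-i^2\varepsilon^2}$. Since $2\sum_{i\ge0}e^{-i^2\varepsilon^2}\le2+\sqrt\pi/\varepsilon$ and $L=R\varepsilon^2$, the integral is at most
\[
\kappa\Bigl(\frac{R\varepsilon}2+10L+2\Bigr)\Bigl(2+\frac{\sqrt\pi}\varepsilon\Bigr)\le\kappa\,\frac{\sqrt\pi R}2\,(1+C\varepsilon).\qedhere
\]
\end{proof}

\begin{lemma}[Hubs are covered]\label{lem:hubs}
Let
\[
V_1=\bigl\{y\in V_0:d(y/2)\le m(y)\exp(\beta/2+L+2R\sqrt L)\bigr\}.
\]
Every regular pair has $y\in V_1$, and $\nu(V_1)\le2\alpha\exp(2L+26R\sqrt L)$.
\end{lemma}

\begin{proof}
Let $(x,y)$ be regular. Convexity of $\log d$, followed by (R2), gives
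\begin{align*}
\log d(y/2)&\le\log d(x)-\ip{x-y/2}{g(y)}\\
&\le\log m(y)+L+|y|^2/2+\ip{x-y/2}{y-g(y)}.
\end{align*}
By (R3), the last term is at most $2R\sqrt L$. Hence $y\in V_1$.

Next let $y\in V_1$ and $B=\Ball(y,2\rho)$. On $B$ we have $\ip xy\ge|y|^2-2R\rho$. The Lipschitz bound on $\log d$ gives $d(x)\le d(y/2)e^{\beta/2+2R\rho}$ there. Apply \eqref{eq:rkhs} to $f=e^{\ip\cdot y}$ and use Lemma~\ref{lem:energy}:
\[
\nu(B)\le2\alpha\,d(y/2)\,e^{\beta/2-|y|^2+6R\rho}\le2\alpha\,m(y)\exp(2L+26R\sqrt L).
\]
Choose a maximal set of points $y_i\in V_1$ with pairwise distances greater than $2\rho$. It is finite because $V_1$ is bounded. The balls $\Ball(y_i,2\rho)$ cover $V_1$. The balls $\Ball(y_i,\rho)$ are disjoint, so $\sum_im(y_i)\le1$. Summing over $i$ proves the claim.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(b)]
If $\alpha>e^{-\beta/4}$, then $\lambda>\sqrt\pi R/2$, and $a\le1\le(1+C\varepsilon)\lambda/(1+\lambda)$.

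Suppose that $\alpha\le e^{-\beta/4}$. Since $L+R\sqrt L=o(\beta)$, Lemma~\ref{lem:hubs} gives $\nu(V_1)\le\varepsilon$. Because $\nu\le\mu$,
\[
\mu(V_1)\le1-\nu(V_1^c)\le1-a+\varepsilon.
\]
Put $\lambda'=(1+C\varepsilon)\lambda$, with the constant of Lemma~\ref{lem:regular}. Lemmas~\ref{lem:irregular}--\ref{lem:hubs} bound the total mass of $J$ by
\[
a\le\lambda'\mu(V_1)+C\kappa\le\lambda'(1-a+\varepsilon)+C\kappa.
\]
Since $\kappa\lesssim\varepsilon\lambda$, rearranging gives $a(1+\lambda)\le(1+C'\varepsilon)\lambda$ for an absolute constant $C'$. Finally, $\varepsilon=\sqrt{12}\,\beta^{-1/4}\sqrt{\log\beta}$, and Lemma~\ref{lem:limit} applies.
\end{proof}

\subsection{Theorem~\ref{thm:example} and the Lower Bounds in Theorem~\ref{thm:main}}\label{app:example}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Fix a unit vector $e_0$, and let $\xi$ be uniform on the unit sphere of $e_0^\perp$. For a unit vector $u\in e_0^\perp$, the odd moments of $\ip\xi u$ vanish and $\E\ip\xi u^{2k}\le(2k-1)!!/(D-1)^k$. Thus, with $\theta=\exp\{-\beta^2/(2(D-1))\}$,
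\begin{equation}\label{eq:mgf}
\E e^{t\ip\xi u}\le\theta^{-1}\qquad(0\le t\le\beta).
\end{equation}

Let $m_0=1/(1+\lambda_D)$. The law $P$ has a hub $(X,S)=(Re_0,0)$ of mass $m_0$, and two arms indexed by a sign. On the arm $\pm$, a height $r\in[0,R]$ has density
\[
m_0\,\alpha_\pm\,\theta\,(R-r)\,e^{Rr-r^2},
\]
and, with $\xi$ independent of $r$,
\[
X=re_0+\sqrt{R^2-r^2}\,\xi,\qquad S=\pm(1+R-r).
\]
Substituting $r=R/2+t$ gives
\[
\int_0^R(R-r)e^{Rr-r^2}\,dr=\frac{\sqrt\pi R}2\,e^{\beta/4}\erf(R/2).
\]
The arms therefore have total mass $m_0\lambda_D$, and $P$ is a probability law.

Take a point $(x,s)$ at height $r$ on the arm $\pm$. The points with $\pm(s'-s)\ge0$ are those on the same arm with height $r'\le r$. By \eqref{eq:mgf} and the substitution $r'=r-v$,
\begin{align*}
p_\pm(x,s)\,d(x)&\le m_0\alpha_\pm\int_0^r(R-r')\,e^{rr'+Rr'-r'^2}\,dr'\\
&=m_0\alpha_\pm e^{Rr}\int_0^r(R-r+v)\,e^{-(R-r)v-v^2}\,dv<m_0\alpha_\pm e^{Rr}.
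\end{align*}
The last step uses $\int_0^\infty(R-r+2v)e^{-(R-r)v-v^2}dv=1$. The hub alone gives $d(x)\ge m_0e^{Rr}$. Hence $p_\pm<\alpha_\pm$ on the whole arm. Take an i.i.d.\ sequence with law $P$ and apply Lemma~\ref{lem:limit}.
\end{proof}

Letting $D\to\infty$ gives the lower bound in Theorem~\ref{thm:main}(a). It implies the lower bound in (b), because
\[
\frac{\lambda_\infty}{1+\lambda_\infty}\ge\erf(R/2)\,\frac\lambda{1+\lambda}\ge(1-e^{-\beta/4})\,\frac\lambda{1+\lambda}.
\]
The examples are i.i.d.\ with unit-norm representations, so the proof of Theorem~\ref{thm:main} is complete.

\subsection{Proof of Theorem~\ref{thm:euc}}\label{app:euc}

Now $K(x,y)=e^{-|x-y|^2/2}$. For a translation-invariant kernel, $\|f\|^2=(2\pi)^{-D}\int|\widehat f|^2/\widehat K$. A Gaussian integral then gives
\begin{equation}\label{eq:gaussnorm}
\|K(\cdot,y)^\theta\|^2=\{\theta(2-\theta)\}^{-D/2},\qquad0<\theta<2.
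\end{equation}
By rescaling, the same formula holds with the kernel $K^2$ in place of $K$.

\paragraph{Upper bound.}
In this subsection put $m(y)=\int K(y,y')^2\mu(dy')$. Fix $x$, and let $f=K(\cdot,x)^{1/4}=(K(\cdot,x)^2)^{1/8}$. In the Hilbert space of $K^2$, its squared norm is $C_D=(64/15)^{D/2}$. Let $u=f/m$ on a compact set and $u=0$ elsewhere. The reproducing property and $2u(y)u(y')\le u(y)^2+u(y')^2$ give
\[
\Bigl(\int fu\,d\mu\Bigr)^2\le C_D\iint K(y,y')^2u(y)u(y')\,\mu(dy)\mu(dy')\le C_D\int u^2m\,d\mu=C_D\int fu\,d\mu.
\]
Exhausting $\R^D$ by compact sets, we obtain $\int\psi_y(x)\,m(y)^{-1}\mu(dy)\le C_D$ for every $x$. Since $\omega=\psi_y/w_y$, the pairs with $w_y(x)>2C_Dm(y)$ have $J$-measure at most $a/2$.

Also, $|x-y'|^2/2\le|x-y|^2+|y-y'|^2$ implies $d(x)\ge K(x,y)^2m(y)$. The remaining pairs therefore satisfy
\[
m(y)\,e^{-3|x-y|^2/4}\le w_y(x)\le2C_D\,m(y).
\]
For fixed $y$, divide them into the shells $4Di\le|x-y|^2<4D(i+1)$, $i\ge0$. On shell $i$, Lemma~\ref{lem:log} applies with
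\[
\Lambda_i+2\le\log(2C_D)+3D(i+1)+2\le D(3i+6.5).
\]
By \eqref{eq:rkhs} and \eqref{eq:gaussnorm}, we may take $\Gamma_0=(4/3)^{D/2}$. On shell $i\ge1$ we have $\psi_y\le e^{-Di/2}K(\cdot,y)^{1/4}$, so we may take
\[
\Gamma_i=e^{-Di}(16/7)^{D/2}\le2^{-i}(4/3)^{D/2}.
\]
Summing over shells and integrating in $y$,
\[
\frac a2\le\alpha D\,(4/3)^{D/2}\sum_{i\ge0}2^{-i}(3i+6.5)=19\,\alpha D\,(4/3)^{D/2}.
\]
Lemma~\ref{lem:limit} gives the upper bound.

\paragraph{Lower bound.}
Let $Z(r)=\E e^{r\xi_1}$, where $\xi$ is uniform on the unit sphere of $\R^D$. The function $x\mapsto\E e^{\ip x\xi}$ equals its own Laplacian, so $Z''+(D-1)Z'/r=Z$. Put $t(r)=Z'(r)/Z(r)\ge0$. Cauchy--Schwarz gives $Z''/Z\ge t^2$, and hence $t^2+(D-1)t/r\le1$. Thus $t(r)$ is at most the positive root of this quadratic. That root is the maximizer in, and hence the derivative of,
\[
\Phi(r)=\max_{0\le t<1}\Bigl\{rt+\frac{D-1}2\log(1-t^2)\Bigr\}.
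\]
Integrating from zero gives $\log Z\le\Phi$. At $r=2(D-1)/3$ the maximizer is $1/2$, so $Z(r)\le e^{r/2}/\gamma_D$.

For this $r$, let $P$ have a hub $(X,S)=(0,0)$ of mass $m_0=1/(1+\alpha\gamma_D)$. With probability $m_0\alpha_\pm\gamma_D$, let $S=\pm1$ and $X=\sqrt r\,\xi$. Every point with $S=\pm1$ satisfies
\[
p_\pm(x,\pm1)\,d(x)=m_0\alpha_\pm\gamma_De^{-r}Z(r)\le m_0\alpha_\pm e^{-r/2}<\alpha_\pm d(x).
\]
Lemma~\ref{lem:limit}, applied to an i.i.d.\ sequence with law $P$, gives the lower bound. \qed

\subsection{Proof of Corollary~\ref{cor:finite}}\label{app:finite}

Let $P_{T+1}$ be the empirical law of all $T+1$ pairs, and define $p_\pm$ and $A$ from this law. Suppose that the test residual exceeds the upper baseLCP quantile. Then the calibration residuals strictly below it carry weight at least $\alpha_h$, so $p_+\le\alpha_+$ at the test pair. Suppose instead that it is below the lower quantile. Then its own weight, together with the weight of the calibration residuals at or below it, is less than $\alpha_l$, so $p_-<\alpha_-$.

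Thus miscoverage implies that the test pair belongs to $A$. By exchangeability, this event has probability $\E P_{T+1}(A)$. The bounds on $a$ in Appendices~\ref{app:sharp} and~\ref{app:euc} hold for every law, and in particular for $P_{T+1}$. \qed

\end{document}
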